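# Dykstra's Algorithm with Inexact Bregman Projections: A Square-Root Threshold for the Errors

Claude

*Autonomous unpublished manuscript*

Bauschke and Lewis proved that Dykstra's algorithm with exact Bregman projections converges in Euclidean space when the underlying function is Legendre, very strictly convex and co-finite, and the feasible set meets the interior of its domain. We show that the $n$th projection may carry an error of order $1/\sqrt n$, provided that all errors stay below a positive constant depending on the problem and the tolerances. For orthogonal projections this proviso is unnecessary. Square-summable errors and almost cyclic control are covered as well. Co-finiteness is weakened to openness of the domain of the conjugate, an assumption that cannot be omitted. Among nonincreasing tolerances the order $1/\sqrt n$ is best possible, already for orthogonal projections onto two sets in $\mathbb R^3$. For orthogonal projections we also characterize the constraints for which all errors tending to zero are harmless.

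*Keywords:* Best approximation; Bregman projection; Burg entropy; Dykstra's algorithm; Inexact projection; Legendre function; Nonsummable errors

*Mathematics Subject Classifications 2020:* Primary: 90C25; Secondary: 41A29, 49M29, 65K05

## 1. INTRODUCTION

In what follows, $E=\mathbb R^J$ carries its usual inner product and norm, and

> $C_1,\dots,C_N$ are closed convex subsets of $E$ whose intersection $C$ is nonempty.

Moreover, $f$ is a Legendre function on $E$ (see Section 2.1), $U:=\operatorname{int}(\operatorname{dom}f)$, and
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\qquad(x\in E,\ y\in U).$$
If $C\cap U\ne\emptyset$ and $x_0\in U$, then $D_f(\cdot,x_0)$ has exactly one minimizer over $C$, the *Bregman projection* $P_C^{(f)}x_0$. *Dykstra's algorithm* approaches this point by visiting the sets cyclically. With $P_n$ the Bregman projection onto the set visited at step $n$, and $q_n:=0$ for $n\le0$, it reads
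$$x_n:=(P_n\circ\nabla f^*)(\nabla f(x_{n-1})+q_{n-N}),\qquad q_n:=\nabla f(x_{n-1})+q_{n-N}-\nabla f(x_n).\tag{1}$$
Bregman projections are rarely available in closed form, so in practice $x_n$ comes from an inner iteration. Two lines of earlier work are relevant.

1. *Exact projections.* Boyle and Dykstra [7] proved convergence for $f=\frac12\|\cdot\|^2$. Censor and Reich [9] proposed the Bregman version and treated halfspaces. Bauschke and Lewis [6, Theorem 3.2] showed that $x_n\to P^{(f)}_Cx_0$ for general sets if $f$ is very strictly convex and co-finite and $C\cap U\neq\emptyset$. The algorithm is a block coordinate method for a dual problem [8, 11, 12, 20], but under these hypotheses that problem need not have a solution. Pinto and Pischke [16] have given a quantitative analysis and an extension to suitable infinite-dimensional spaces.

2. *Inexact steps.* Combettes, Dũng and Vũ [10] extend the Dykstra-like algorithm for two functions in Hilbert space and allow summable errors, under a qualification condition. For the proximal gradient method, Schmidt, Le Roux and Bach [18] bound the objective gap at averaged iterates in terms of the distance to a minimizer. Their bound tends to zero if the first $n$ errors add up to $o(\sqrt n)$. Inexact proximal point iterations without a minimizer are studied in [1].

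*Our aim is to find out how inaccurate the projections in (1) may be when nothing beyond $C\cap U\ne\emptyset$ is assumed about the sets.*

Theorem 3.3 shows that the theorem of Bauschke and Lewis survives errors of size $O(1/\sqrt n)$, which need not even be square summable. For general $f$ we require in addition that the errors stay below a suitable constant $\delta>0$; this affects only finitely many steps. No such cap is needed if $f$ is strongly convex with a Lipschitz gradient on $E$. The theorem also replaces co-finiteness by openness of $\operatorname{dom}f^*$, and cyclic by almost cyclic control. If the intersection is stable under translations of the sets, then $O(1/\sqrt n)$ may be replaced by $o(1)$.

These conditions are sharp. A nonincreasing sequence of tolerances is safe for all problems *if and only if* it is $O(1/\sqrt n)$ (Theorem 4.1). For orthogonal projections, all errors tending to zero are harmless *if and only if* the intersection is stable (Theorem 4.2).

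Section 2 collects the tools, in particular two results on perturbed descent for a convex function that may have no minimizer. Section 3 contains the main theorem, Section 4 the limiting examples, and Section 5 some applications.

Our terminology is that of [17]. We write $f^*$ for the conjugate of $f$, $N_S$ for the normal cone to $S$, $d(\cdot,S)$ for the distance to $S$, and $P_S$ for the orthogonal projection onto $S$. The support function of $C_j$ is $\sigma_j$, and $\mathbb B$ is the closed unit ball.

## 2. TOOLS

### 2.1. Legendre Functions

A closed proper convex function $f$ is *Legendre* if it is essentially smooth and strictly convex on $U$. It is *co-finite* if $\operatorname{dom}f^*=E$. Following [6], it is *very strictly convex* if it has a continuous, positive definite Hessian on $U$.

**Fact 2.1** Let $f$ be Legendre, and let $S$ be a closed convex set that meets $U$.

(i) ([17, Theorem 26.5]) $\nabla f$ is a homeomorphism of $U$ onto $\operatorname{int}(\operatorname{dom}f^*)$ with inverse $\nabla f^*$.

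(ii) ([17, Theorems 23.8 and 26.1]) Given $z\in E$, a point $y$ minimizes $f-\langle z,\cdot\rangle$ over $S$ if and only if
$$y\in S\cap U\quad\text{and}\quad z-\nabla f(y)\in N_S(y).$$
There is at most one such point; we call it $Q_S(z)$. For $x\in U$, the point $Q_S(\nabla f(x))$ exists and equals $P_S^{(f)}x$ ([5, Theorem 3.12]).

(iii) ([6, Proposition 2.10]) If $f$ is very strictly convex and $K\subseteq U$ is compact and convex, then there are $\theta,\Theta>0$ such that, for all $x,y\in K$,
$$D_f(x,y)\ge\theta\|x-y\|^2,\qquad\|\nabla f(x)-\nabla f(y)\|\le\Theta\|x-y\|.\tag{2}$$

**DEFINITION 2.2** We call $f$ *well conditioned* if it is finite and differentiable on $E$ and (2) holds, for some $\theta,\Theta>0$, on all of $E$.

Such a function is Legendre and co-finite, and $Q_S$ is defined everywhere. If $y=Q_S(z)$ and $y'=Q_S(z')$, then Fact 2.1(ii) gives
$$\langle z-z',y-y'\rangle\ge\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\ge2\theta\|y-y'\|^2.$$
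Hence $Q_S$, and in particular $\nabla f^*=Q_E$, is Lipschitz with constant $1/(2\theta)$.

The next lemma uses a known construction from smooth convex interpolation; compare [4, 19].

**LEMMA 2.3** *Let $f$ be very strictly convex and let $K\subseteq U$ be nonempty, compact and convex. Then some well conditioned function $\tilde f$ satisfies $\tilde f=f$ and $\nabla\tilde f=\nabla f$ on $K$.*

*Proof* Take $\theta,\Theta$ from (2), and put $g:=f-\frac\theta2\|\cdot\|^2$ and $\kappa:=\theta/(2(\Theta+\theta)^2)$. Then
$$D_g(x,y)\ge\kappa\|\nabla g(x)-\nabla g(y)\|^2\qquad(x,y\in K).$$
The function
$$h(u):=\max_{x\in K}\big\{\langle u,x\rangle-g(x)+\kappa\|u-\nabla g(x)\|^2\big\}$$
is finite and strongly convex, so $h^*$ is finite and has a Lipschitz gradient. Fix $y\in K$. We have $h\ge\langle\cdot,y\rangle-g(y)$, with equality at $\nabla g(y)$ by the inequality above. Thus $h^*(y)=g(y)$ and $\nabla h^*(y)=\nabla g(y)$. Take $\tilde f:=h^*+\frac\theta2\|\cdot\|^2$. ∎

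### 2.2. Admissible Tolerances and Stable Intersections

**DEFINITION 2.4** A sequence $(\varepsilon_n)_{n\ge1}$ of nonnegative reals is *admissible* if
$$\omega_\varepsilon(\lambda):=\limsup_{n\to\infty}\sum_{\lambda n<k\le n}\varepsilon_k^2\ \longrightarrow\ 0\qquad\text{as }\lambda\uparrow1.$$

This says that the partial sums of $\sum\varepsilon_k^2$ oscillate slowly, a classical Tauberian condition [13]. Square-summable sequences are admissible. So is every sequence with $\varepsilon_n\le A/\sqrt n$, however large $A$ is, because then $\omega_\varepsilon(\lambda)\le A^2\ln(1/\lambda)$.

An admissible sequence tends to zero. Splitting the range of summation gives $\omega_\varepsilon(\lambda\mu)\le\omega_\varepsilon(\lambda)+\omega_\varepsilon(\mu)$, so it also satisfies
$$\sup_n\sum_{n/2<k\le n}\varepsilon_k^2<+\infty.\tag{3}$$

**DEFINITION 2.5** For $t=(t_1,\dots,t_N)\in E^N$, let $C(t):=\bigcap_j(C_j-t_j)$. The sets have a *stable intersection* if, for every $x\in C$, we have $d(x,C(t))\to0$ as $t\to0$ through values with $C(t)\ne\emptyset$.

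Translations that destroy feasibility are thus ignored. Examples are given in Proposition 5.2.

### 2.3. Perturbed Descent

In this subsection we fix a Euclidean space $X$, a closed convex function $H:X\to[0,+\infty]$ with $H(0)<+\infty$ and $\inf H=0$, a number $0<a\le1$, and nonnegative reals $(\eta_k)_{k\ge1}$. The infimum need not be attained.

**DEFINITION 2.6** A *descent sequence* consists of points $v_0=0,v_1,v_2,\dots$ and subgradients $g_k\in\partial H(v_k)$, $k\geq 1$, such that
$$H(v_k)+a\big(\|v_k-v_{k-1}\|^2+\|g_k\|^2\big)\le H(v_{k-1})+\eta_k^2\qquad(k\ge1).\tag{4}$$

This is a perturbed form of the usual sufficient decrease and relative error conditions; see [2]. We abbreviate $h_k:=H(v_k)$. In this subsection, a supremum with no stated range is taken over all descent sequences.

**PROPOSITION 2.7** *If $(\eta_k)$ is admissible, then $\sup h_n\to0$ as $n\to\infty$.*

*Proof* Let $B$ be the supremum in (3) for $(\eta_k)$, and put
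$$\Gamma_n:=1+\sup\max_{0\le k\le n}h_k,\qquad L:=\sqrt{(1+B)/a},\qquad T_n:=4L\sqrt{n\Gamma_n}.$$
By (4), $\Gamma_n\le1+H(0)+B(1+\log_2n)$. Hence $T_n\to\infty$ and $\Gamma_n/T_n\to0$. Summing (4) gives, for $1\le m\le n$,
$$\sum_{m/2<k\le m}\big(\|v_k-v_{k-1}\|^2+\|g_k\|^2\big)\le\frac{\Gamma_n+B}a\le L^2\Gamma_n.\tag{5}$$
By Cauchy–Schwarz, $\|v_m-v_{\lfloor m/2\rfloor}\|\le L\sqrt{m\Gamma_n}$. Repeated halving of $m$ yields
$$\|v_m\|\le T_n\qquad(m\le n).\tag{6}$$

We now show that most of this growth takes place in harmless directions. Let $R$ be the recession cone of $H$, that is, the closed cone of all $u$ such that $H(v+su)\le H(v)$ for all $v\in X$ and $s\ge0$. We claim that
$$\tau_n:=\sup\big\{d(v,R)/T_n:\ \|v\|\le T_n,\ H(v)\le\Gamma_n\big\}\to0.\tag{7}$$
Indeed, let $\|v^n\|\le T_n$ and $H(v^n)\le\Gamma_n$, and suppose $v^n/T_n\to u$ along a subsequence. For $v\in\operatorname{dom}H$ and $s\ge0$, closedness and convexity give, along that subsequence,
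$$H(v+su)\le\liminf H\Big(\big(1-\tfrac s{T_n}\big)v+\tfrac s{T_n}v^n\Big)\le\lim\Big(H(v)+\frac{s\Gamma_n}{T_n}\Big)=H(v).$$
So every cluster point of the bounded sequence $(v^n/T_n)$ lies in $R$. This proves (7).

Fix $\lambda\in[\frac12,1)$ and $v\in\operatorname{dom}H$. At least $(1-\lambda)n$ integers $m$ satisfy $\lambda n<m\le n$. By (5), one of them has
$$\|g_m\|\le L\sqrt{\frac{\Gamma_n}{(1-\lambda)n}}.$$
Let $u:=P_Rv_m$. The subgradient inequality, (6) and the definition of $\tau_n$ give
$$h_m\le H(v+u)+\langle g_m,v_m-u-v\rangle\le H(v)+\|g_m\|\,(\tau_nT_n+\|v\|).$$
We pass from $m$ to $n$ by (4) and use $\sqrt{\Gamma_n}\le\Gamma_n$. The result is
$$\sup h_n\le H(v)+\frac L{\sqrt{1-\lambda}}\Big(4L\tau_n+\frac{\|v\|}{\sqrt n}\Big)\Gamma_n+\sum_{\lambda n<k\le n}\eta_k^2.\tag{8}$$

First take $v=0$ and $\lambda=\frac12$. By (7), there is $n_1$ such that $\sup h_n\le H(0)+B+\frac12\Gamma_n$ for $n\ge n_1$. As $(\Gamma_n)$ is nondecreasing,
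$$\Gamma_n\le\max\{\Gamma_{n_1},\,1+H(0)+B+\tfrac12\Gamma_n\}.$$
Thus $(\Gamma_n)$ is bounded. For arbitrary $v$ and $\lambda$, (8) now shows that $\limsup_n\sup h_n\le H(v)+\omega_\eta(\lambda)$. The right side can be made as small as we please. ∎

For larger perturbations the values may fail to converge, but the subgradients remain under control.

**PROPOSITION 2.8** *There is a constant $\kappa$, depending only on $a$ and $\dim X$, such that*
$$\limsup_n\ \sup\|g_n\|\le\kappa\limsup_k\eta_k.$$

*Proof* We may assume that $(\eta_k)$ is bounded. Take any $\gamma>\sqrt{2/a}\,\limsup_k\eta_k$, and choose $k_0\ge1$ with $\eta_k^2\le a\gamma^2/2$ for $k\ge k_0$. Write $r_k:=\|g_k\|$ and $\rho_k:=\|v_k-v_{k-1}\|$. If $k\ge k_0$ and $r_k\ge\gamma$, then (4) gives
$$h_{k-1}-h_k\ge a\rho_k^2+\tfrac a2r_k^2\ge\max\{ar_k\rho_k,\ a\gamma^2/2\}.\tag{9}$$
Now $H\ge0$ and $h_{k_0}\le H(0)+\sum_{k\le k_0}\eta_k^2$. So there is $k^*$, the same for all descent sequences, such that $r_k<\gamma$ for some $k\in[k_0,k^*]$.

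For $k>k_0$, the subgradient inequality gives
$$h_{k-1}-h_k\le r_{k-1}\rho_k\le a\rho_k^2+r_{k-1}^2/(4a).$$
Together with (4), this yields $r_k^2\le r_{k-1}^2/(4a^2)+\gamma^2/2$, and hence
$$r_k\le a^{-1}\max\{r_{k-1},\gamma\}.\tag{10}$$

Let $T$ be the largest possible number of unit vectors in $X$ with mutual distances at least $a^2/2$. Put $\gamma_j:=(2/a^3)^j\gamma$. It suffices to prove that $r_n<\gamma_T$ for all $n\ge k^*$.

Suppose instead that $n\geq k^*$ and $r_n\ge\gamma_T$. For $0\le j\le T$, let $m_j-1$ be the last index $k\le n$ with $r_k<\gamma_j$. Then $k_0<m_j\le n$, and $r_k\ge\gamma_j$ for $m_j\le k\le n$. Also $r_{m_j}\le\gamma_j/a$ by (10).

Let $j<l$. Then $m_j\le m_l$ and $r_{m_j}\le\frac{a^2}2r_{m_l}$, so in fact $m_j<m_l$. Put $u:=v_{m_j}-v_{m_l}$ and $\Delta:=h_{m_j}-h_{m_l}$. Summing (9) shows that $\Delta>0$ and
$$\Delta\ge a\gamma_j\|u\|\ge a^2r_{m_j}\|u\|.$$
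On the other hand, convexity gives
$$\langle g_{m_l},u\rangle\le\Delta\le\langle g_{m_j},u\rangle\le r_{m_j}\|u\|.$$
Therefore $u\ne0$ and
$$\Big\langle\frac{g_{m_j}}{r_{m_j}}-\frac{g_{m_l}}{r_{m_l}},\,u\Big\rangle\ge\Big(a^2-\frac{r_{m_j}}{r_{m_l}}\Big)\|u\|\ge\frac{a^2}2\|u\|.$$
We have found $T+1$ unit vectors with mutual distances at least $a^2/2$, contrary to the choice of $T$. ∎

## 3. MAIN RESULT

Fix an *almost cyclic control* $(i_n)_{n\ge1}$ in $\{1,\dots,N\}$: for some $M$, every index occurs among any $M$ consecutive terms. Assume that $C\cap U\neq\emptyset$.

**ALGORITHM 3.1** Let $x_0\in U$ and tolerances $\varepsilon_n\ge0$ be given, and set $q_{0,1}:=\dots:=q_{0,N}:=0$. At step $n\ge1$, with $i:=i_n$, put
$$z_n:=\nabla f(x_{n-1})+q_{n-1,i},\qquad y_n:=Q_{C_i}(z_n).$$
Choose any $x_n\in U$ with $\|x_n-y_n\|\le\varepsilon_n$, and update
$$q_{n,i}:=z_n-\nabla f(x_n),\qquad q_{n,j}:=q_{n-1,j}\quad(j\ne i).$$

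Only the approximation $x_n$ has to be computed, and it need not belong to $C_i$. The algorithm *breaks down* if some $y_n$ does not exist, which cannot happen for co-finite $f$. An infinite sequence generated by the algorithm is a *run*. Convergence to $c$ is *uniform* if the supremum of $\|x_n-c\|$ over all runs tends to zero. For co-finite $f$, cyclic control and $\varepsilon_n\equiv0$, we recover (1).

Whatever the errors are, induction gives
$$\nabla f(x_n)+\sum_{j=1}^Nq_{n,j}=\nabla f(x_0).\tag{11}$$

We treat well conditioned functions first.

**PROPOSITION 3.2** *Let $f$ be well conditioned.*

(i) *There is a constant $\kappa'$, depending only on $J,N,M,\theta,\Theta$, such that every run satisfies*
$$\limsup_n\max_jd(x_n,C_j)\le\kappa'\limsup_n\varepsilon_n.$$

(ii) *If $(\varepsilon_n)$ is admissible, or if $\varepsilon_n\to0$ and the intersection is stable, then $x_n\to P_C^{(f)}x_0$ uniformly.*

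*Proof* Put $c:=P_C^{(f)}x_0$ and $u_0:=\nabla f(x_0)$.

*Step 1: the dual function.* For $p=(p_1,\dots,p_N)\in X:=E^N$, let $w(p):=\nabla f^*(u_0-\sum_jp_j)$ and
$$\begin{aligned}H(p)&:=f(c)-\langle u_0,c\rangle+f^*\Big(u_0-\sum_jp_j\Big)+\sum_j\sigma_j(p_j)\\&\phantom{:}=D_f(c,w(p))+\sum_j\big(\sigma_j(p_j)-\langle p_j,c\rangle\big).\end{aligned}$$
The first expression shows that $H$ is closed and convex. The second shows that
$$H(p)\ge D_f(c,w(p))\ge\theta\|c-w(p)\|^2,\qquad H(0)=D_f(c,x_0).\tag{12}$$

The vector $\nu:=u_0-\nabla f(c)$ lies in $N_C(c)$. The support function of $C$ is the closure of the infimal convolution of the $\sigma_j$ [17, Corollary 16.4.1]. So there are $p^k\in X$ with $\sum_jp_j^k\to\nu$ and $\sum_j\sigma_j(p^k_j)\to\langle\nu,c\rangle$. Then $w(p^k)\to c$ and $H(p^k)\to0$. Thus $\inf H=0$.

*Step 2: repairing the corrections.* Fix a run. Because of the errors, $H$ may be infinite at $(q_{n,1},\dots,q_{n,N})$, so we work with a nearby point.

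Let $e_k:=\nabla f(x_k)-\nabla f(y_k)$; then $\|e_k\|\le\Theta\varepsilon_k$. Let $\ell=\ell(n,j)$ be the last index $k\le n$ with $i_k=j$, and set
$$p_{n,j}:=q_{n,j}+e_\ell=z_\ell-\nabla f(y_\ell)\in N_{C_j}(y_\ell).\tag{13}$$
If $C_j$ has not yet been visited, set $p_{n,j}:=0$. Write $\mathbf p_n:=(p_{n,j})_j$ and $w_n:=w(\mathbf p_n)$. By (11),
$$\nabla f(w_n)=\nabla f(x_n)-\sum_je_{\ell(n,j)}=\nabla f(y_n)-\sum_{j\ne i_n}e_{\ell(n,j)},$$
where the sums extend over the sets already visited. The indices $\ell(n,j)$ are distinct and exceed $n-M$. With $L:=\Theta/(2\theta)$ and $\varepsilon_k:=0$ for $k\le0$, it follows that
$$\max\{\|w_n-x_n\|,\|w_n-y_n\|\}\le Ls_n,\qquad\text{where } s_n:=\sum_{n-M<k\le n}\varepsilon_k.\tag{14}$$

*Step 3: descent.* Let $i:=i_n$. Only the $i$th component of $\mathbf p_{n-1}$ changes at step $n$. Put
$$d_n:=p_{n,i}-p_{n-1,i}=\nabla f(w_{n-1})-\nabla f(w_n).$$
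By (13), $\sigma_i(p_{n,i})-\sigma_i(p_{n-1,i})\le\langle d_n,y_n\rangle$. The identity $f^*(\nabla f(w))=\langle\nabla f(w),w\rangle-f(w)$ gives
$$f^*(\nabla f(w_n))-f^*(\nabla f(w_{n-1}))=-\langle d_n,w_n\rangle-D_f(w_n,w_{n-1}).$$
Add these two relations and use (2) and (14). With $b:=\theta/(2\Theta^2)$, we obtain
$$H(\mathbf p_n)-H(\mathbf p_{n-1})\le Ls_n\|d_n\|-2b\|d_n\|^2\le\frac{L^2}{4b}s_n^2-b\|d_n\|^2.\tag{15}$$

For $n\ge M$ every set has been visited, and $y_{\ell(n,j)}\in\partial\sigma_j(p_{n,j})$ by (13). Hence
$$\mathbf t_n:=\big(y_{\ell(n,j)}-w_n\big)_{j}\in\partial H(\mathbf p_n).$$
Writing $y_\ell-w_n=(y_\ell-w_\ell)+(w_\ell-w_n)$, we find
$$\|\mathbf t_n\|\le\sqrt N\sum_{n-M<k\le n}\Big(Ls_k+\frac{\|d_k\|}{2\theta}\Big).\tag{16}$$

Fix $r\in\{0,\dots,M-1\}$. Put $n_0:=0$ and $n_k:=kM+r$ for $k\ge1$. Let $v_k:=\mathbf p_{n_k}$ and, for $k\geq1$, $g_k:=\mathbf t_{n_k}$. Each block $n_{k-1}<n\le n_k$ has between $M$ and $2M$ elements. By (16) and Cauchy–Schwarz,
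$$\|v_k-v_{k-1}\|^2+\|g_k\|^2\le A_1\sum_{n_{k-1}<n\le n_k}\big(\|d_n\|^2+s_n^2\big).$$
Summing (15) over the block therefore yields (4), with
$$a:=\min\{1,b/A_1\},\qquad\eta_k^2:=A_2\sum_{(k-2)M<l\le(k+1)M}\varepsilon_l^2.$$
Here $A_1$ and $A_2$ depend only on $N,M,\theta,\Theta$. So every run and every $r$ give a descent sequence for the same data $H$, $a$, $(\eta_k)$. Each $\varepsilon_l$ occurs in at most three of the $\eta_k$, and
$$\limsup_k\eta_k\le\sqrt{3MA_2}\,\limsup_n\varepsilon_n,\qquad\omega_\eta(\lambda)\le3A_2\,\omega_\varepsilon(\lambda^2).\tag{17}$$

*Step 4: conclusions.* Every $n\ge M$ has the form $kM+r$ with $k\ge1$. Since $d(x_n,C_j)\le Ls_n+\|\mathbf t_n\|$, assertion (i) follows from (17) and Proposition 2.8.

If $(\varepsilon_n)$ is admissible, then so is $(\eta_k)$. By Proposition 2.7, $H(\mathbf p_n)\to0$ uniformly. By (12) and (14), $x_n\to c$ uniformly.

Finally, let $\varepsilon_n\to0$ and let the intersection be stable. By Proposition 2.8, $\mathbf t_n\to0$ uniformly. Clearly $w_n\in C(\mathbf t_n)$. If $x\in C(\mathbf t_n)$, then $x+y_{\ell(n,j)}-w_n\in C_j$, so $\langle p_{n,j},x-w_n\rangle\le0$ by (13). Summing over $j$ gives $\langle u_0-\nabla f(w_n),x-w_n\rangle\le0$. In other words,
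$$w_n=P^{(f)}_{C(\mathbf t_n)}x_0.$$
In view of (14), it remains to check that $w^k:=P^{(f)}_{C(t^k)}x_0\to c$ whenever $t^k\to0$ and $C(t^k)\ne\emptyset$. Stability provides $c^k\in C(t^k)$ with $c^k\to c$. Then
$$D_f(w^k,x_0)\le D_f(c^k,x_0)\to D_f(c,x_0).$$
So $(w^k)$ is bounded, and each of its cluster points lies in $C$ and minimizes $D_f(\cdot,x_0)$ there. Hence $w^k\to c$. ∎

The general case follows by localization.

**THEOREM 3.3** *Let $C_1,\dots,C_N$ be closed convex subsets of $E$ with intersection $C$, let the control be almost cyclic, and let $x_0\in U=\operatorname{int}(\operatorname{dom}f)$. Assume the following.*

**Function:** *$f$ is Legendre and very strictly convex, and $\operatorname{dom}f^*$ is open.*

**Constraints:** *$C\cap U\ne\emptyset$.*

**Tolerances:** *either*

(a) *$(\varepsilon_n)$ is admissible, for instance $\varepsilon_n=O(1/\sqrt n)$ or $\sum_n\varepsilon_n^2<+\infty$; or*

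(b) *$\varepsilon_n\to0$ and the intersection is stable.*

*Then:*

(i) *There is $\delta>0$ such that Algorithm 3.1 with tolerances $\min\{\delta,\varepsilon_n\}$ never breaks down, and its runs converge uniformly to $P_C^{(f)}x_0$.*

(ii) *If $f$ is also well conditioned, for instance $f=\frac12\|\cdot\|^2$, then (i) holds with $\delta=+\infty$.*

(iii) *Every run with tolerances $(\varepsilon_n)$ that stays in a compact subset of $U$ converges to $P_C^{(f)}x_0$.*

*Proof* Part (ii) is contained in Proposition 3.2. Put $c:=P_C^{(f)}x_0$.

(i) Let $\gamma:=D_f(c,x_0)$ and $S:=\{x\in U:D_f(c,x)\le\gamma\}$. This set contains $c$ and $x_0$. Since $c\in U$, the closed convex set
$$V:=\{u\in E: f(c)+f^*(u)-\langle u,c\rangle\le\gamma\}$$
is bounded [17, Corollary 14.2.2]. It lies in the open set $\operatorname{dom}f^*$, so $S=\nabla f^*(V)$ by Fact 2.1(i). Thus $S$ is compact and connected.

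Choose $\beta>0$ such that $K:=\operatorname{conv}S+\beta\mathbb B\subseteq U$, and take $\tilde f$ from Lemma 2.3. By Fact 2.1(ii), $c=P_C^{(\tilde f)}x_0$. The set $\tilde S:=\{x\in E:D_{\tilde f}(c,x)\le\gamma\}$ is connected, by the argument just given. Moreover, $\tilde S\cap K=S\subseteq\operatorname{int}K$, so $S$ is both open and closed in $\tilde S$. Hence $\tilde S=S$.

Let $(\bar x_n)$ be the error-free run for $\tilde f$. Applied to this run, (12), (14) and (15) give $D_{\tilde f}(c,\bar x_n)\le\gamma$. So $\bar x_n\in S$ for all $n$.

By Proposition 3.2(ii), there is $n^*$ such that, in every run for $\tilde f$ with tolerances $(\varepsilon_n)$, both $x_n$ and $y_n$ lie in $c+\beta\mathbb B$ for $n>n^*$. The first $n^*$ steps for $\tilde f$ are compositions of globally Lipschitz maps of the errors $x_n-y_n$. So there is $\delta>0$ such that errors of size at most $\delta$ keep $x_n$ and $y_n$ in $\bar x_n+\beta\mathbb B$ for $n\le n^*$. Consequently,
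$$x_n,y_n\in K\text{ for all }n,\text{ in every run for }\tilde f\text{ with tolerances }\min\{\delta,\varepsilon_n\}.\tag{18}$$

Now apply the algorithm to $f$ with these tolerances. Suppose that its first $n-1$ steps are also the beginning of a run for $\tilde f$ with the same tolerances. Then $x_{n-1}\in K$, so $z_n$ is the same for both functions. The point $y_n$ determined by $\tilde f$ lies in $K$ by (18), and hence satisfies the condition of Fact 2.1(ii) for $f$ as well. So the algorithm for $f$ does not break down at step $n$, and it has the same $y_n$. Any choice of $x_n$ permitted for $f$ is permitted for $\tilde f$. It therefore lies in $K$, and the two updates agree.

By induction, every run for $f$ with these tolerances is a run for $\tilde f$. Proposition 3.2(ii) completes the proof of (i).

(iii) We have $y_n\in U$ and $y_n-x_n\to0$. So some compact convex set $K\subseteq U$ contains $c$ and all the points $x_n$ and $y_n$. The given run is then a run for the function $\tilde f$ of Lemma 2.3, and $c=P_C^{(\tilde f)}x_0$. Apply Proposition 3.2(ii). ∎

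*Remark 3.4*

- The use of the dual function goes back to Han [12], Gaffke and Mathar [11] and Tseng [20]. Balancing small steps against a $\sqrt n$ bound on the corrections is the idea of Boyle and Dykstra [7], also used in [6].
- That argument needs square-summable steps, so that the product of step length and correction size becomes small. With errors of order $1/\sqrt n$, the same estimates give at best a bounded product. The recession cone supplies the missing factor, namely $\tau_n$ in (8).
- Some cap is needed in (i). Take $f=-\ln$, $C_1=C_2=\mathbb R$, cyclic control and $x_0=1$. The inexact choices $x_1=\frac14$ and $x_2=\frac12$ give $z_3=1$, and $y_3$ does not exist.

*Remark 3.5* Theorem 3.2 of [6] is the case of co-finite $f$, cyclic control and $\varepsilon_n\equiv0$. Unlike the error analyses in [10, 18], ours needs no minimizer of the function being decreased. In contrast to the bound from [18] quoted in Section 1, it concerns the last iterate of a block method and includes the endpoint $\varepsilon_n=A/\sqrt n$. On the other hand, the exact-step results of [20] ask less smoothness of $f$, at the price of a stronger constraint qualification, and those of [16] reach beyond finite dimensions. Theorem 3.3 does not contain them.

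## 4. LIMITING EXAMPLES

Together with Theorem 3.3, the next result shows that a nonincreasing sequence of tolerances guarantees conclusion (i) of that theorem for all problems exactly when it is $O(1/\sqrt n)$.

**THEOREM 4.1** *Let $(\varepsilon_n)$ be nonincreasing with $\sup_n\sqrt n\,\varepsilon_n=+\infty$. Let $f=\frac12\|\cdot\|^2$ on $\mathbb R^3$ and $x_0=0$, and use cyclic control. Then there are a compact convex set $C_1$ and a line $C_2$, both containing $0$, with the following property. For every $\delta>0$, some run with tolerances $\min\{\delta,\varepsilon_n\}$ satisfies $\|x_n-P_Cx_0\|\ge\frac12$ infinitely often.*

*Proof* Choose integers $n_k$ with
$$n_1\ge2^{18},\qquad n_{k+1}\ge16n_k,\qquad\sqrt{n_k}\,\varepsilon_{n_k}\ge2^{k+9}.$$
Put $s_k:=2^{k+8}/\sqrt{n_k}$, so that $s_1\le1$ and $s_{k+1}\le s_k/2$. In $\mathbb R^2$, let
$$t_k:=s_k(1,2^{-k}),\qquad\nu_k:=s_k^{-1}(2,-2^k),\qquad\xi_k:=t_k+\nu_k.$$
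Then
$$\|t_k\|\le2s_k\le\varepsilon_{n_k},\qquad\|\xi_k\|\le2^{k+2}/s_k=\sqrt{n_k}/64.\tag{19}$$
The number $\langle\nu_k,t_l\rangle=(s_l/s_k)(2-2^{k-l})$ is at most $0$ for $l<k$, equal to $1$ for $l=k$, and at most $1$ for $l>k$. In $\mathbb R^2\times\mathbb R$, define
$$C_1:=\operatorname{cl}\operatorname{conv}\big(\{0\}\cup\{(t_k,1):k\ge1\}\big),\qquad C_2:=\{0\}\times\mathbb R.$$
The inequalities above show that $(\nu_k,-1)\in N_{C_1}(t_k,1)$. Hence $P_{C_1}(\xi_k,0)=(t_k,1)$.

Choose $k_0$ with $2s_{k_0}\le\delta$. The run proceeds in stages $k=k_0,k_0+1,\dots$, each consisting of whole cycles. In stage $k$ we project exactly onto $C_1$, and we add the error $(t_k,0)$ to each projection onto $C_2$.

Suppose that a cycle begins with the correction for $C_2$ equal to $(-\xi,0)$; initially $\xi=0$. By (11), the first iterate of the cycle is $(y,\alpha):=P_{C_1}(\xi,0)$. The second is $(t_k,\alpha)$. The new correction for $C_2$ is $(-\xi^+,0)$, where $\xi^+=\xi-(y-t_k)$. Since $P_{C_1}$ is firmly nonexpansive,
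$$\langle\xi-\xi_k,y-t_k\rangle\ge\|y-t_k\|^2+(1-\alpha)^2,$$
and therefore
$$\|\xi^+-\xi_k\|^2\le\|\xi-\xi_k\|^2-2(1-\alpha)^2.\tag{20}$$

We end stage $k$ with its first cycle in which $\alpha\ge\frac12$. Let $d_k$ be the value of $\|\xi-\xi_k\|$ at the start of the stage. By (20), the stage has at most $2d_k^2+1$ cycles, and $d_{k+1}\le d_k+\|\xi_k\|+\|\xi_{k+1}\|$. Hence, by (19),
$$d_k\le2\sum_{l\le k}\|\xi_l\|\le\sqrt{n_k}/24.$$
So stage $k$ takes at most $n_k/144+2\le n_k/2$ steps, and it ends no later than step $\frac12\sum_{l\le k}n_l\le n_k$. An error made at a step $n$ of this stage thus has size at most $\min\{\delta,\varepsilon_{n_k}\}\le\min\{\delta,\varepsilon_n\}$. Every stage ends with $\|x_n\|\ge\frac12$, whereas $P_Cx_0=0$. ∎

The set $C_1$ is a variant of the familiar cone over a circle whose parallel sections vary discontinuously. On the dual side, the underlying phenomenon is that small subgradients of a convex function need not indicate nearly minimal values; see [3]. For orthogonal projections, such a discontinuity is the only way in which vanishing errors can do harm.

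**THEOREM 4.2** *Let $f=\frac12\|\cdot\|^2$ and fix an almost cyclic control. The following are equivalent.*

(i) *The sets $C_1,\dots,C_N$ have a stable intersection.*

(ii) *For every $x_0\in E$, every run with $x_n-y_n\to0$ converges to $P_Cx_0$.*

*Proof* By Theorem 3.3(ii), the first statement implies the second. Suppose that (i) fails. Then there are $x_0\in C$, $\beta>0$ and $t^k\to0$ such that $C(t^k)\ne\emptyset$ and $d(x_0,C(t^k))\ge2\beta$.

We again construct a run in stages. In stage $k$, take
$$x_n:=P_{C_i-t^k_i}(z_n)=P_{C_i}(z_n+t^k_i)-t^k_i,\qquad i=i_n.$$
Since $I-P_{C_i}$ is nonexpansive, $\|x_n-y_n\|\le\|t^k\|$.

If stage $k$ went on forever, the whole sequence would be a run for the sets $C_j-t_j^k$ with only finitely many nonzero errors. By Proposition 3.2(ii), it would converge to a point of $C(t^k)$. So $\|x_n-x_0\|\ge\beta$ at some step of stage $k$, and we end the stage there. The errors of the resulting run tend to zero, but the run does not converge to $P_Cx_0=x_0$. ∎

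Next we show that openness of $\operatorname{dom}f^*$ cannot be dropped from Theorem 3.3(i), even for exact projections onto subspaces.

**PROPOSITION 4.3** *Let $C_1:=\mathbb R^2\times\{0\}$ and $C_2:=\{0\}\times\mathbb R^2$ in $\mathbb R^4$. There are a $C^\infty$ function $f:\mathbb R^4\to\mathbb R$ with everywhere positive definite Hessian and a point $x_0$ such that the error-free cyclic run exists and satisfies $\|x_n\|\to\infty$.*

*Proof* For $n\ge0$, let $b_n$ be the unit vector $(\cos2^{-n},\sin2^{-n})$, placed in the plane $C_1$ if $n$ is odd and in $C_2$ if $n$ is even. With $A:=576$, put
$$\xi_n:=A4^nb_n,\qquad u_n:=b_n+b_{n+1}.$$
For $n\geq1$, the vector $u_{n-1}-u_n$ is orthogonal to the plane containing $\xi_n$. If $\nabla f(\xi_n)=u_n$ for all $n$ and $x_0=\xi_0$, then induction and Fact 2.1(ii) show that $q_{n,j}\perp C_j$ and $x_n=\xi_n$. So it suffices to construct $f$ with these gradients.

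Denote the coordinates of $x$ by $x^1,\dots,x^4$, and let
$$\chi(x):=\sum_{j=1}^4\exp\big(-x^j-(x^1+\dots+x^4)\big).$$
Its Hessian is positive definite. The coordinates of $\xi_n$ are nonnegative, so
$$\|\nabla\chi(\xi_n)\|\le4\sqrt7\exp(-A4^n)\le8^{-n}/(4A).$$
Consider the affine functions
$$\psi_n(x):=\langle u_n-\nabla\chi(\xi_n),x\rangle-24\cdot2^{-n}.$$

We claim that $\psi_n\ge\psi_m$ on $\xi_n+\mathbb B$ for all $m\ne n$. Let $k:=\min\{m,n\}$ and $x\in\xi_n+\mathbb B$. Since $\|u_n-u_m\|\le2\cdot2^{-k}$ and $\|x\|\le2A4^n$,
$$\psi_n(x)-\psi_m(x)\ge\mu-3\cdot2^{-k}4^{n-k},\qquad\text{where }\mu:=\langle u_n-u_m,\xi_n\rangle+24(2^{-m}-2^{-n}).$$
If $m=n-1$, then $\mu=24\cdot2^{-n}=3\cdot2^{-k}4^{n-k}$. Otherwise, let $m'\in\{m,m+1\}$ have the parity of $n$. Then $m'\ne n$, and $\varphi:=|2^{-m'}-2^{-n}|$ lies between $\frac38\,2^{-k}$ and $1$. As $1-\cos\varphi\ge\varphi^2/3$,
$$\mu\ge A4^n(1-\cos\varphi)-24\ge27\cdot4^{n-k}-24\ge3\cdot4^{n-k}.$$
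This proves the claim.

Thus $F:=\sup_n\psi_n$ is a finite convex function that equals $\psi_n$ on $\xi_n+\mathbb B$. Let $\rho$ be a smooth probability density supported in $\frac12\mathbb B$. Then $f:=\chi+F*\rho$ has all the required properties. ∎

## 5. APPLICATIONS

*Example 5.1 (Burg entropy)* The function $f(x)=-\sum_j\ln x^j$ is Legendre and very strictly convex, and $\operatorname{dom}f^*$ is the open negative orthant. So Theorem 3.3 applies.

Bauschke and Lewis [6, Remark 3.4] observed that their proof would cover this function if the iteration (1) were well defined, and they left that question open. Taken literally, (1) is not always well defined. Let $x_0=(1,1)$ and
$$C_1=\{x:x^1+x^2\le\tfrac12\},\qquad C_2=\{x:x^1\ge\tfrac25\}.$$
Then $(\frac25,\frac1{10})\in C\cap U$, and (1) gives $x_1=(\frac14,\frac14)$, $q_1=(3,3)$ and $x_2=(\frac25,\frac14)$. Hence
$$\nabla f(x_2)+q_1=(\tfrac12,-1)\notin\operatorname{dom}f^*.$$
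The minimizer $Q_{C_1}(\frac12,-1)$ exists nevertheless. By Theorem 3.3, the error-free algorithm written with $Q_{C_i}$ is well defined and convergent whenever $C\cap U\ne\emptyset$. Writing the step as a minimization is natural in the dual approach of [8, 20], and we claim no novelty for that reformulation.

The next result lists situations in which Theorem 3.3 requires no rate of decay for the errors.

**PROPOSITION 5.2** *The intersection is stable in each of the following cases:*

(i) *$C$ is a singleton;*

(ii) *for some $0\le r\le N$, the sets $C_1,\dots,C_r$ are polyhedral and $\bigcap_{j\le r}C_j\cap\bigcap_{j>r}\operatorname{ri}C_j\ne\emptyset$;*

(iii) *$J\le2$.*

*Proof* (i) Let $C=\{c\}$, $t^k\to0$ and $y^k\in C(t^k)$. Suppose that $\|y^k-c\|\ge\beta>0$ for all $k$, and put $s_k:=\beta/\|y^k-c\|$. Then $c+s_k(y^k-c)\in C(s_kt^k)$. A cluster point of these points lies in $C$ at distance $\beta$ from $c$, which is impossible.

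(ii), (iii) By (i), we may assume that $C$ is not a singleton. We first find $x^\circ\in C$ and polyhedral cones $K_j\supseteq C_j-x^\circ$ that coincide with $C_j-x^\circ$ near $0$. In case (ii), take $x^\circ$ in the stated intersection and let $K_j$ be the cone generated by $C_j-x^\circ$. In case (iii), take the midpoint of a nondegenerate segment in $C$. Near such a point, $C_j$ coincides with a line, a halfplane or $E$, and it is contained in that set.

Translate so that $x^\circ=0$. If $C(t)\ne\emptyset$, then $\bigcap_j(K_j-t_j)\ne\emptyset$. By Hoffman's error bound [14], the latter set contains a point $y$ with $\|y\|\le\kappa\|t\|$, where $\kappa$ does not depend on $t$.

Fix $x\in C$ and $0<s<1$. For small $t$ we have $(y+t_j)/s\in C_j$ for all $j$, and so $(1-s)x+y\in C(t)$. Thus $d(x,C(t))\le s\|x\|+\kappa\|t\|$. Let $t\to0$ and then $s\to0$. ∎

*Remark 5.3*

- By (iii), the dimension three in Theorem 4.1 is the smallest possible.
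- For affine constraints and exact projections, the corrections may be discarded [6, Theorem 4.3]. With inexact projections they should be kept. If they are, case (ii) applies and Theorem 3.3 needs no rate of decay. If they are not, then already for $f=\frac12\|\cdot\|^2$, $N=1$ and $C_1=E$, the $n$th iterate is $x_0$ plus the sum of the first $n$ errors.

Our last application uses the endpoint $1/\sqrt n$ and requires only linear minimization over the individual sets.

**COROLLARY 5.4** *Let $f$ be well conditioned and let every $C_j$ be compact. In Algorithm 3.1, let $x_n$ be the result of $n$ Frank–Wolfe steps for minimizing $\phi_n:=f-\langle z_n,\cdot\rangle$ over $C_{i_n}$, started anywhere in $C_{i_n}$ and using the step sizes $2/(k+2)$, $k=0,\dots,n-1$. Then $x_n\to P_C^{(f)}x_0$.*

*Proof* Let $\Delta$ be the largest diameter of the sets. The gradient of $\phi_n$ is Lipschitz with constant $\Theta$, however large $z_n$ is. The standard Frank–Wolfe estimate [15] therefore gives
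$$\phi_n(x_n)-\phi_n(y_n)\le\frac{2\Theta\Delta^2}{n+2}.$$
Since $x_n\in C_{i_n}$, Fact 2.1(ii) shows that the left side is at least $D_f(x_n,y_n)\ge\theta\|x_n-y_n\|^2$. Hence $\|x_n-y_n\|=O(1/\sqrt n)$, and Proposition 3.2(ii) applies. ∎
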